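\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theoremone}{Theorem 1}
\newtheorem*{theoremtwo}{Theorem 2}

\title{One Column at a Time: A Simpler Proof That Diagonal Blocks Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training only the diagonal blocks of a weight matrix is an inexpensive way to adapt a large language model. The main theorem of Gurses et al.\ on this method, called DiaBlo, concerns generic activations and output gradients of low rank: if the diagonal blocks of the weight gradient vanish, then the whole gradient vanishes. Their proof passes through an auxiliary lemma on the rank of a stack of Kronecker products. We give a two-paragraph proof that needs no such lemma. It tests the stationarity equations on a Vandermonde matrix and a row of identity matrices, where they force the columns of the unknown to vanish one at a time. The argument proves the theorem in full and weakens its hypothesis by removing one of its two ceilings. The weaker hypothesis is optimal whenever the block height divides the rank of the activations.
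\end{abstract}

\section{Introduction}

Large language models are usually adapted to a new task by further training, and updating every weight is costly. Parameter-efficient methods therefore confine the update to a small family of matrices. LoRA \cite{lora} uses matrices of low rank. DiaBlo, introduced by Gurses et al.\ \cite{diablo}, uses block-diagonal matrices. Any such restriction raises the question of whether training can stop at a point where full fine-tuning (FT) would still have a nonzero gradient.

Gurses et al.\ show that this does not happen for generic data of low rank. Let an $m_1\times m_2$ weight matrix have $N$ diagonal blocks of size $d_1\times d_2$, and let the activations and the output gradient have ranks $r_1$ and $r_2$. By their main result \cite[Theorem 2]{diablo}, a generic stationary point of DiaBlo is stationary for full FT provided that
\begin{equation}\label{eq:old}
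N\ \ge\ \lceil r_1/d_1\rceil\,\lceil r_2/d_2\rceil .
\end{equation}

In this work, we give a simpler proof of that theorem. The task is to show that a certain $r_1\times r_2$ matrix is zero. The original proof treats this matrix as a vector in a tensor product and builds a basis of that product block by block. We show instead that each of its columns is orthogonal to $r_1$ independent vectors. The paper makes two contributions:
\begin{itemize}
\item \textbf{A Short Proof}: The theorem follows in two paragraphs (Appendix~\ref{app:main}). The only outside facts used are that rank is detected by minors and that a square Vandermonde matrix with distinct nodes is invertible. We also give a short proof of the companion theorem on least squares.
\item \textbf{A Weaker Hypothesis}: The same two paragraphs require only
\begin{equation}\label{eq:new}
m_2\ \ge\ \lceil r_1/d_1\rceil\, r_2 ,
\end{equation}
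which is \eqref{eq:old} without its second ceiling. This condition is optimal when $d_1$ divides $r_1$, and the remaining ceiling cannot be removed in general.
\end{itemize}

\section{Background and Related Works}

The closest work is the proof of Gurses et al.\ \cite[Appendix A.1.2]{diablo}, which is the only earlier proof of the theorem that we know. We keep two of its steps. One is the use of rank factorizations to turn stationarity into a linear system. The other is the standard principle that one example of full rank gives full rank generically. We replace the rest, namely the vectorization of the system and the construction in their Lemma~1.

The underlying linear algebra also appears in other fields. For $d_1=d_2=1$, it amounts to the generic full rank of the Khatri--Rao product, due to Jiang, Sidiropoulos and ten Berge \cite{jiang}; see also the survey \cite{survey}. For general patterns of entries, it is the problem of erasure correction in maximally recoverable tensor codes \cite{gopalan}. In that setting, Brakensiek, Dhar, Gao, Gopi and Larson \cite[Lemma 3.1]{bdggl} treat blocks with a single row, which corresponds to $d_1=1$. They do so by letting the vectors of the second factor run through a basis in turn. Our row of identity matrices is the same device, and we claim no novelty for it. Specializing generic coefficients to coordinate vectors is also familiar from work on matroid unions \cite{whiteley}. Our observation is that the device handles blocks of every size and yields the whole DiaBlo theorem. No result of these papers is used in our proofs.

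\section{Methodology}

\subsection{Setting: Stationarity on Diagonal Blocks}

\paragraph{Gradients}
Let $\mat Y=\mat X\mat W$ be a linear layer, with activations $\mat X\in\R^{b\times m_1}$ and weights $\mat W\in\R^{m_1\times m_2}$. Throughout, $N$ divides both $m_1$ and $m_2$, and $d_1=m_1/N$, $d_2=m_2/N$. DiaBlo freezes the pretrained weights $\mat W_0$ and trains the matrices $\mat D_i\in\R^{d_1\times d_2}$ in
\[
\mat W=\mat W_0+\mat D,\qquad \mat D=\operatorname{diag}(\mat D_1,\dots,\mat D_N).
\]
Write $\mat g_{\mat Y}\in\R^{b\times m_2}$ for the gradient of the loss with respect to $\mat Y$. Split $\mat X$ into $N$ blocks $\mat X_i$ of $d_1$ consecutive columns, and $\mat g_{\mat Y}$ into $N$ blocks $\mat g_{\mat Y_i}$ of $d_2$ consecutive columns. The chain rule gives
\begin{equation}\label{eq:grad}
\mat g_{\mat W}=\mat X^\top\mat g_{\mat Y},\qquad
\mat g_{\mat D_i}=\mat X_i^\top\mat g_{\mat Y_i}.
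\end{equation}

\paragraph{Genericity}
Let $\mat X$ and $\mat g_{\mat Y}$ have ranks $r_1$ and $r_2$. We assume $r_1,r_2\ge1$, since otherwise $\mat g_{\mat W}=\mat 0$. Factor
\[
\mat X=\mat U\mat P,\qquad \mat g_{\mat Y}=\mat V\mat Q,\qquad
\mat P\in\R^{r_1\times m_1},\quad \mat Q\in\R^{r_2\times m_2},
\]
and split $\mat P$ and $\mat Q$ into blocks in the same way, so that $\mat X_i=\mat U\mat P_i$ and $\mat g_{\mat Y_i}=\mat V\mat Q_i$. A statement holds for \emph{generic} $\mat X$ and $\mat g_{\mat Y}$ if there is a nonzero polynomial $\Delta$, depending only on the dimensions and ranks, such that the statement holds whenever $\Delta(\mat P,\mat Q)\ne0$. This is the meaning used in the proofs of \cite{diablo}. In particular, nothing is assumed about $\mat U$ and $\mat V$, and they may depend on $\mat P$ and $\mat Q$. When only $\mat X$ is called generic, $\Delta$ depends on $\mat P$ alone.

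\subsection{Theoretical Analysis}

\paragraph{Linear Least Squares}
We begin with the loss
\begin{equation}\label{eq:lsq}
\tfrac12\,\|\mat X(\mat W_0+\mat D)-\mat T\|_F^2,
\end{equation}
where the target $\mat T\in\R^{b\times m_2}$ is arbitrary. The following is \cite[Theorem 1]{diablo}.

\begin{theorem}\label{thm:lsq}
Let $\mat X$ be generic of rank $r_1\le m_1/N$. If $\mat D$ minimizes \eqref{eq:lsq} among block-diagonal matrices, then it minimizes \eqref{eq:lsq} among all $m_1\times m_2$ matrices.
\end{theorem}

Appendix~\ref{app:lsq} contains the proof. Its only ingredient is that a vector orthogonal to one block of $\mat P$ must be zero, because that block has at least $r_1$ columns.

\paragraph{General Losses}
For larger $r_1$, one block is no longer enough, but $\lceil r_1/d_1\rceil$ blocks are. We have $r_2$ vectors to eliminate, namely the columns of $\mat U^\top\mat V$. Each of the $m_2$ columns of $\mat Q$ can be used to test one of these vectors against one block of $\mat P$. This count is condition \eqref{eq:new}.

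\begin{theorem}\label{thm:main}
Let $\mat X$ and $\mat g_{\mat Y}$ be generic of ranks $r_1$ and $r_2$, with $m_2\ge\lceil r_1/d_1\rceil\,r_2$. If $\mat g_{\mat D_i}=\mat 0$ for $i=1,\dots,N$, then $\mat g_{\mat W}=\mat 0$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. Theorem~\ref{thm:main} includes every case of \cite[Theorem 2]{diablo}, because \eqref{eq:old} implies
\[
m_2=Nd_2\ \ge\ \lceil r_1/d_1\rceil\,\lceil r_2/d_2\rceil\,d_2\ \ge\ \lceil r_1/d_1\rceil\,r_2 .
\]
Like the original, it is a statement about a given stationary point. It does not assert that a training run reaches a generic one.

\paragraph{Comparison with the Original Proof}
Both proofs need one pair $(\mat P,\mat Q)$ for which the equations $\mat P_i^\top\mat M\mat Q_i=\mat 0$ force $\mat M=\mat 0$. Gurses et al.\ first apply the Kronecker--vec identity and stack the resulting matrices. Their lemma then reduces to the case of equality in \eqref{eq:old}, cuts two bases into groups, and pads the last groups with zeros. It assigns a pair of groups to each block by quotient and remainder, and finally identifies a tensor product basis among the rows of the stack. Our pair is given by a single formula, the same for every $N$, and we check it on one column of $\mat M$ at a time.

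\paragraph{Sharpness}
DiaBlo trains $Nd_1d_2$ parameters. Removing the remaining ceiling from \eqref{eq:new} would give the condition $Nd_1d_2\ge r_1r_2$, which is mentioned as an approximation in \cite{diablo}. This condition is necessary but not sufficient.

\begin{proposition}\label{prop:sharp}
Let $b\ge r_1+r_2$, and suppose that either
\begin{enumerate}
\item[(a)] $Nd_1d_2<r_1r_2$, or
\item[(b)] $N=2$, $d_1=d_2=3$ and $r_1=r_2=4$, so that $Nd_1d_2=18>16=r_1r_2$.
\end{enumerate}
Then for all $\mat P,\mat Q$ of full row rank there are $\mat X=\mat U\mat P$ and $\mat g_{\mat Y}=\mat V\mat Q$, of ranks $r_1$ and $r_2$, for which every $\mat g_{\mat D_i}$ vanishes and $\mat g_{\mat W}$ does not.
\end{proposition}

Appendix~\ref{app:sharp} contains the proof. If $d_1$ divides $r_1$, then (a) is exactly the negation of \eqref{eq:new}, so the hypothesis of Theorem~\ref{thm:main} cannot be weakened in that case. The obstruction in (b) is of the same kind as that in \cite[Example 1.4]{bdggl}.

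\section{Examples}

\paragraph{A Small Layer}
Let $m_1=m_2=6$, $N=3$, $r_1=4$ and $r_2=3$. Condition \eqref{eq:old} fails, while \eqref{eq:new} holds with equality. The proof uses
\[
\mat P=\left(\begin{array}{cc|cc|cc}
1&1&1&1&1&1\\ 1&2&3&4&5&6\\ 1&4&9&16&25&36\\ 1&8&27&64&125&216
\end{array}\right),\qquad
\mat Q=\left(\begin{array}{cc|cc|cc}
1&0&0&1&0&0\\ 0&1&0&0&1&0\\ 0&0&1&0&0&1
\end{array}\right).
\]
The equations $\mat P_i^\top\mat M\mat Q_i=\mat 0$ say that the first column of $\mat M$ is orthogonal to $\mat P_1$ and $\mat P_2$, the second to $\mat P_1$ and $\mat P_3$, and the third to $\mat P_2$ and $\mat P_3$. Any two blocks of $\mat P$ span $\R^4$, so $\mat M=\mat 0$.

\paragraph{A Large Layer}
Let $m_1=m_2=4096$ and $N=64$. For $r_1=576$, condition \eqref{eq:old} allows $r_2\le448$ and condition \eqref{eq:new} allows $r_2\le455$. For $r_1=2112$, the two bounds are $64$ and $124$. Both values of $r_1$ are multiples of $d_1=64$, so both new bounds are optimal.

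\section{Conclusion}

We gave a short proof that generic low-rank stationary points of DiaBlo are stationary for full fine-tuning. Taking one factor to be a row of identity matrices separates the stationarity equations by column, and a count finishes the argument. The same count removes one ceiling from the hypothesis and gives the exact threshold when the block height divides the activation rank.

\appendix
\section{Appendix}

\subsection{Proofs}

\subsubsection{Proof of Theorem \ref{thm:lsq}}\label{app:lsq}

\begin{theoremone}
Let $\mat X$ be generic of rank $r_1\le m_1/N$. If $\mat D$ minimizes \eqref{eq:lsq} among block-diagonal matrices, then it minimizes \eqref{eq:lsq} among all $m_1\times m_2$ matrices.
\end{theoremone}

\begin{proof}
Let $\Delta$ be the product of the leading $r_1\times r_1$ minors of the blocks $\mat P_i$, so that each $\mat P_i^\top$ is injective when $\Delta\neq0$. At a block-diagonal minimizer, $\mat 0=\mat g_{\mat D_i}=\mat P_i^\top\mat U^\top\mat g_{\mat Y_i}$, and hence $\mat U^\top\mat g_{\mat Y_i}=\mat 0$ for all $i$. Thus $\mat g_{\mat W}=\mat P^\top\mat U^\top\mat g_{\mat Y}=\mat 0$. The loss is convex, so $\mat D$ is a global minimizer.
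\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{theoremtwo}
Let $\mat X$ and $\mat g_{\mat Y}$ be generic of ranks $r_1$ and $r_2$, with $m_2\ge\lceil r_1/d_1\rceil\,r_2$. If $\mat g_{\mat D_i}=\mat 0$ for $i=1,\dots,N$, then $\mat g_{\mat W}=\mat 0$.
\end{theoremtwo}

\begin{proof}
Put $\mat M=\mat U^\top\mat V\in\R^{r_1\times r_2}$. By \eqref{eq:grad}, we have $\mat g_{\mat W}=\mat P^\top\mat M\mat Q$ and
\begin{equation}\label{eq:system}
\mat P_i^\top\mat M\mat Q_i=\mat 0,\qquad i=1,\dots,N.
\end{equation}
It suffices to find one pair $(\mat P,\mat Q)$ for which this linear system in $\mat M$ has only the zero solution. Some minor $\Delta$ of order $r_1r_2$ of its coefficient matrix is then a nonzero polynomial in $(\mat P,\mat Q)$, and \eqref{eq:system} forces $\mat M=\mat 0$ wherever $\Delta\ne0$.

Take the Vandermonde matrix $\mat P=(t^{s-1})_{1\le s\le r_1,\,1\le t\le m_1}$, any $r_1$ columns of which are independent, and take
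\[
\mat Q=\begin{pmatrix}\mat I_{r_2}&\mat I_{r_2}&\mat I_{r_2}&\cdots\end{pmatrix},\quad\text{cut off after $m_2$ columns.}
\]
Let $k=\lceil r_1/d_1\rceil$, which is at most $N$ since $r_1\le m_1$. Each coordinate vector $\mat e_j\in\R^{r_2}$ occurs at least $k$ times in $\mat Q$, since $m_2\ge kr_2$. It occurs in every block if $d_2\ge r_2$, and never twice in one block otherwise. Either way, it is a column of at least $k$ blocks $\mat Q_i$, and for each of them \eqref{eq:system} gives $\mat P_i^\top\mat M\mat e_j=\mat 0$. So $\mat M\mat e_j$ is orthogonal to at least $kd_1\ge r_1$ columns of $\mat P$, and is zero. This holds for every $j$, so $\mat M=\mat 0$.
\end{proof}

\noindent\emph{Remark.}
The genericity condition can also be written directly in the entries of $\mat X$ and $\mat g_{\mat Y}$. Let $\mat P'$ consist of the first $r_1$ rows of $\mat X$, let $\mat Q'$ consist of the first $r_2$ rows of $\mat g_{\mat Y}$, and require $\Delta(\mat P',\mat Q')\ne0$. Then $\mat P'$ and $\mat Q'$ have full row rank, since otherwise \eqref{eq:system} would have a nonzero solution for this pair. They can therefore serve as the factors $\mat P$ and $\mat Q$. The requirement is met by some matrices of ranks $r_1$ and $r_2$, for instance by the pair in the proof with zero rows appended.

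\subsubsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

\begin{proof}
In both cases \eqref{eq:system} has a solution $\mat M\ne\mat 0$. In case (a), it has fewer equations than unknowns. In case (b), choose nonzero $\mat u,\mat v\in\R^4$ with $\mat P_1^\top\mat u=\mat 0$ and $\mat Q_2^\top\mat v=\mat 0$, and take $\mat M=\mat u\mat v^\top$. Now set
\[
\mat U=\begin{pmatrix}\mat I_{r_1}\\ \mat 0\end{pmatrix},\qquad
\mat V=\begin{pmatrix}\mat M\\ \mat I_{r_2}\end{pmatrix},
\]
each with $r_1+r_2$ rows, and append zero rows until there are $b$. Both matrices have full column rank, and $\mat U^\top\mat V=\mat M$. Hence $\mat g_{\mat D_i}=\mat P_i^\top\mat M\mat Q_i=\mat 0$ for all $i$, whereas $\mat g_{\mat W}=\mat P^\top\mat M\mat Q\ne\mat 0$ because $\mat P$ and $\mat Q$ have full row rank. These gradients occur at $\mat D=\mat 0$ for the loss \eqref{eq:lsq} with $\mat T=\mat X\mat W_0-\mat V\mat Q$.
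\end{proof}

\end{document}
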